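# How Many Null Samples Are Needed to Control False Discovery Rates under Cross-Sectional Correlations?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study false discovery rate (FDR) control for $N$ statistics whose noise has known marginals and an arbitrary joint law, accessible only through $B$ null samples. Komiyama, Abe, Nakagawa and McAlinn proposed a double bootstrap for this problem and proved approximate control under two additional conditions. We give a method that controls the FDR exactly and needs neither condition. With $O(N\log N)$ samples, it runs the step-up test at essentially the best level available to someone who knows the joint law. We also show that this sample size is optimal among threshold methods, up to logarithmic factors. For nearly independent noise and target FDR $q$, the attainable level rises from about $q/\log(1/q)$ to $q$ as $B$ passes $N^{1+o(1)}$. Under pervasive Gaussian factors, $O(\log^5N)$ samples suffice.

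## 1 Introduction

Searches for profitable portfolios test many correlated hypotheses at once. The Benjamini–Hochberg (BH) method [3] can exceed its target FDR $q$ under dependence, and the general correction [4] divides its level by about $\log N$. When the joint null distribution can be sampled, one would like to learn the appropriate correction from the samples.

Komiyama et al. [9] formalized this problem and proposed the dueling double bootstrap (DDBoot). Their main theorem bounds the FDR, with high probability, by $q$ plus a Monte Carlo error. It assumes that the FDR is monotone in the level. It also assumes that some resampled parameter has at least half the FDR of the unknown true parameter. It gives no guarantee on power.

We work in the same model and prove the following.

- A new method, WCBoot, has FDR at most $q$ for every parameter, every dependence structure and every $B$, with neither assumption (Section 3).
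- With $O(N\log N)$ samples, WCBoot nearly attains the oracle level. With fewer samples, it pays an explicit penalty involving only the first $r$ step-up thresholds, where $r\approx N/B$ up to logarithms (Section 3).
- This penalty is unavoidable for threshold methods, in a neighborhood of any null distribution (Section 4.1).
- These bounds give a phase transition in $B$, with the exact critical level below the transition. They also show that DDBoot can fail without its extra assumptions (Section 4.2).

### 1.1 Related work on multiple testing

Resampling for FDR control goes back to [20], and [13] gives an asymptotic guarantee. Conditional calibration [8] is exact, but it needs tractable conditional null laws, which a sampler does not supply. Simulation-based calibration over a tiled, bounded parameter space is studied in [19]. Recent work shows that BH can fail even for two-sided Gaussian tests [7], by an unbounded factor as $q\to0$ [10], although its Gaussian FDR is $O(q\log(1/q))$ [18].

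Two papers are closest to ours. Su [17] bounds the false discovery proportion by a function of the null $p$-values. He attains the bound with an adversary who sets non-null $p$-values after seeing the null ones. Our penalty is a truncation of his bound; bounds with a limited number of alternatives appear in [11, 18]. Our lower bound uses his adversary. The new step is to realize it in a location model and to hide it from a statistician who holds both the data and almost $N$ null samples.

Mary and Roquain [12] find a transition at a null sample size of order $N$ for independent tests with an unknown *marginal*. Here the marginal is known, each sample is a whole $N$-vector, and the cost comes from the dependence.

## 2 Multiple testing with null bootstrap

### 2.1 Data generating process

Let $N\ge2$. Let $F$ be the $t$-distribution with $\nu$ degrees of freedom, with density $f$ and upper tail $\bar F$. In [9], $\nu=T-4$ for $T$ time steps. We also allow the normal case $\nu=\infty$. A *null law* is any distribution on $\mathbb R^N$ whose marginals all equal $F$. The following is the model of Assumptions 3.1 and 3.2 in [9].

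- **Assumption 2.1:** We observe $\hat\alpha=\alpha+u$, where $\alpha\in\mathbb R^N$ is fixed and $u$ has a null law $\mathcal U$.
- **Assumption 2.2:** We also observe $u^{(1)},\dots,u^{(B)}$, drawn from $\mathcal U$ independently of each other and of $u$.

For one-sided tests, $p(x)=\bar F(x)$ and hypothesis $i$ is null if $\alpha_i\le0$. For two-sided tests, $p(x)=2\bar F(|x|)$ and $i$ is null if $\alpha_i=0$. All results cover both cases. The false discovery proportion (FDP) is the fraction of rejections that are null, or zero if there are none. The FDR is its expectation over all randomness, including the null samples.

### 2.2 Step-up methods and the oracle level

Write $n_x(t)=\#\{i:p(x_i)\le t\}$. The method $\mathrm{BH}(c)$ rejects the $R$ hypotheses with $p(\hat\alpha_i)\le cR/N$, where
$$R=\max\{k\in\{0,\dots,N\}:n_{\hat\alpha}(ck/N)\ge k\}.$$

To adapt to the proportion of nulls, fix $g:[0,1]\to[1,\infty)$ such that $\log g$ is $L$-Lipschitz, and put $\hat g=g(n_{\hat\alpha}(1/2)/N)$. We calibrate the family $\mathrm{BH}(c\hat g)$. The choice $g\equiv1$ gives BH. The choice $1/g(x)=\min\{1,\max\{q,2(1-x)\}\}$ gives Storey's method [16] with a floor on the estimated null proportion.

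Let $\mathrm{FDP}(\alpha,u,c)$ be the FDP of $\mathrm{BH}(c\hat g)$ on $\alpha+u$. For $r\in\{0,\dots,N\}$, with $\lambda_0=0$, define
$$\lambda_r(u,c)=\max_{1\le k\le r}\min\Big\{1,\frac{n_u(ck/N)}{k}\Big\},\qquad \Lambda_r(c)=\mathbb E\,\lambda_r(u,c),$$
$$\ell_r(\alpha,u,c)=\max\{\mathrm{FDP}(\alpha,u,c),\lambda_r(u,c\hat g)\},\qquad \Psi_r(c)=\sup_\alpha\mathbb E\,\ell_r(\alpha,u,c).$$

An oracle who knows $\mathcal U$ can use level $c$ exactly when $\Psi_0(c)\le q$. A supremum over $\alpha$ is needed in this benchmark, because parameters with no nulls lie arbitrarily close to $\alpha=0$.

Every null satisfies $p(\hat\alpha_i)\ge p(u_i)$. Hence $\lambda_r(u,c)$ bounds the FDP of $\mathrm{BH}(c)$ whenever $R\le r$; for $r=N$ this is the bound of [17]. The penalty for using $r>0$ is described by
$$\max\{\Psi_0(c),\Lambda_r(c)\}\le\Psi_r(c)\le\Psi_0(c)+\Lambda_r(c\max g).\tag{1}$$

## 3 The proposed method: WCBoot

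Fix a tolerance $\epsilon\in(0,1)$ and $r\in\{0,\dots,N\}$, and let $r_+=\max\{r,1\}$. Set
$$G=\Big\lceil\frac{2\log(eN)}\epsilon\Big\rceil,\quad S=1+\Big\lceil\frac{\log(N/\epsilon)}\epsilon\Big\rceil,\quad \gamma=\frac{\epsilon}{(2+L)G},\quad J=2+\Big\lfloor\frac{S\epsilon+\log N}\gamma\Big\rfloor,$$
$$\xi=\log(7NBJ),\qquad d=\min\Big\{N,\Big\lceil\frac{48N\xi}{\gamma^2r_+}\Big\rceil\Big\},\qquad \Delta=2\epsilon+\sqrt{\frac{2(d+1)\xi}{B}}.$$
Group the levels $c_j=e^{-j\epsilon/G}$ into windows $W_s=\{c_j:sG\le j<(s+1)G\}$, for $0\le s<S$. Let $\bar\ell_s(\alpha,u)$ be the average of $\ell_r(\alpha,u,c)$ over $c\in W_s$.

> **Algorithm 1: Worst-Case Bootstrap (WCBoot)**
>
> 1. For each $s$, compute $\hat\Psi_s=\max_{\alpha\in\mathbb R^N}B^{-1}\sum_b\bar\ell_s(\alpha,u^{(b)})$.
> 2. Find the smallest $\hat s$ with $\hat\Psi_{\hat s}\le q-\Delta$, and draw $\hat c$ uniformly from $W_{\hat s}$. If there is no such window, set $\hat c=0$.
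> 3. Apply $\mathrm{BH}(\hat c\hat g)$ to $\hat\alpha$.

The analysis has two components. All proofs are in Appendix B.

**1) Randomizing the level.** Moving one $p$-value can change the FDP of a step-up method drastically. Averaging over a window removes this instability. A related averaging over levels appears in the proof of Theorem 3.4 of [18].

Given $\alpha$ and $u$, let $n(t)=n_{\alpha+u}(t)$ and $\bar n=\max\{n,r_+\}$. Let $v(t)$ count the nulls among these $n(t)$ hypotheses. Primes denote the same quantities for $\alpha'$. Let $\mathcal T=\{e^{-j\gamma}:0\le j\le J-2\}\cup\{1/2\}$.

**Lemma 1 (Stability).** *Suppose that*
$$\max\{|n(t)-n'(t)|,|v(t)-v'(t)|\}\le\gamma\min\{\bar n(t),\bar n'(t)\}\quad\text{for all }t\in\mathcal T.\tag{2}$$
*Then $|\bar\ell_s(\alpha,u)-\bar\ell_s(\alpha',u)|\le\epsilon$ for every $s$.*

**2) Maximizing over $\alpha$.** Counts of size at least $r$ can be approximated from about $N/r$ coordinates, as in Maurey's empirical method. Lemma 1 therefore reduces the effective dimension of $\alpha$ from $N$ to $d$.

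**Lemma 2 (Uniform accuracy).** *For either sign,*
$$\mathbb E\sup_{s,\alpha}\Big[\pm\Big(\frac1B\sum_b\bar\ell_s(\alpha,u^{(b)})-\mathbb E\,\bar\ell_s(\alpha,u)\Big)\Big]_+\le\Delta.$$

These lemmas yield both validity and power.

**Theorem 3 (Main theorem).** *Let Assumptions 2.1 and 2.2 hold.*

1. *For every $\alpha$, $\mathcal U$ and $B\ge1$, WCBoot has FDR at most $q$.*
2. *Let $c\in[\epsilon/N,1]$ and $\delta\in(0,1)$. Suppose that*
$$\Psi_r(c')\le q-2\Delta-\sqrt{\frac{\log(1/\delta)}{2B}}\qquad\text{for all }c'\in[e^{-2\epsilon}c,c].$$
*Then $\hat c\ge e^{-2\epsilon}c$ with probability at least $1-\delta$. On this event, WCBoot makes every discovery of $\mathrm{BH}(e^{-2\epsilon}c\hat g)$, whatever the value of $\hat\alpha$.*
3. *There is a constant $C$, depending only on $\epsilon$ and $L$, such that $\Delta\le3\epsilon$ whenever*
$$B\ge C\min\{N\log N,\ (N/r_+)\log^4N\}.$$

With $r=0$, the benchmark in part 2 is the oracle's own. For example, suppose that $g\equiv1$ and $\Psi_0(c)\le c$ for all $c$, as under independence or positive regression dependence [4]. If $\epsilon\le q/8$ and $B\ge CN\log N$, then
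$$\mathbb P\big(\hat c\ge e^{-2\epsilon}(q-7\epsilon)\big)\ge1-e^{-2B\epsilon^2}.$$
This holds for every finite $N$, with no condition on the number or strength of the signals.

When $r=N$ and $g\equiv1$, the loss does not depend on $\alpha$ and a fast method is available. It is a direct combination of Su's bound with conformal risk control [1]. We record it because it turns out to be optimal for small $B$.

**Proposition 4 (Fast calibration).** *Fix a finite set $\mathcal C\subset(0,1)$. Let $\hat c$ be the largest $c\in\mathcal C$ with $1+\sum_b\lambda_N(u^{(b)},c)\le q(B+1)$, or zero if there is none. Then $\mathrm{BH}(\hat c)$ has FDR at most $q$.*

## 4 Optimality and applications

### 4.1 Lower bound on the number of null samples

A *threshold method* rejects $\{i:p(\hat\alpha_i)\le\hat t\}$, where $\hat t$ is any function of $\hat\alpha$, the null samples and independent randomness. BH, Storey's method, DDBoot and WCBoot are of this form. A method *contains* $\mathrm{BH}(c)$ when its rejection set includes that of $\mathrm{BH}(c)$.

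Let $\kappa=\lceil\log N\rceil$ and $N'=\lfloor N/\kappa^2\rfloor$. Call the first $N-N'$ coordinates the *core*. A *variant* of $\mathcal U$ is a null law whose core is distributed as under $\mathcal U$ and is independent of the other $N'$ coordinates.

**Theorem 5 (Lower bound).** *There is an absolute constant $C_0$ with the following property. Let $c\in(0,1)$ and $\nu\ge\log N$, and let $B,r\ge1$ satisfy $Br\le N/(\log N)^{C_0}$. Let $\mathcal U$ be any null law. Suppose that a threshold method contains $\mathrm{BH}(c)$ with probability at least $1-\delta$, for every $\alpha$ and every variant of $\mathcal U$. Then, for some parameter and some null law, its FDR is at least*
$$\Lambda_r(c)-2r\delta-\eta_N.$$
*Here $\Lambda_r$ is computed under $\mathcal U$, and $\eta_N\to0$ depends only on $N$ and $c$.*

Thus the penalty $\Lambda_r$ in (1) is all that one pays when $Br\gtrsim N\log^4N$, and it is a real constraint when $Br\le N/(\log N)^{C_0}$.

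### 4.2 Nearly independent noise

Let $\mathcal V$ be the set of variants of the independent law, and let $N\to\infty$ with $\nu\ge\log N$. On $\mathcal V$, the FDR of $\mathrm{BH}(c)$ is at most $c+o(1)$; see (7). Call $c\in(0,1)$ *attainable* with $B=B_N$ samples if some sequence of threshold methods meets both requirements below.

- Its FDR is at most $q$ for all $\alpha$ and all null laws.
- It contains $\mathrm{BH}(c)$ with probability tending to one, uniformly over $\alpha$ and $\mathcal V$.

For a unit-rate Poisson process $\Pi$, let
$$\psi(c)=\mathbb E\sup_{k\ge1}\min\{1,\Pi(ck)/k\}.$$
This is the constant $D_c$ of [17]. It satisfies $c\log(1/c)\le\psi(c)\le c\log(e/c)$.

**Corollary 6 (Phase transition).**

1. *If $B\to\infty$ and $B=o(N/(\log N)^{C_0})$, then $c$ is attainable when $\psi(c)<q$ and is not attainable when $\psi(c)>q$.*
2. *If $B/(N\log N)\to\infty$, then every $c<q$ is attainable.*

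At $q=0.05$, the critical level in the first regime lies between $0.008$ and $0.012$.

**Corollary 7 (DDBoot).** *Consider Algorithm 1 of [9] with a fixed number $V$ of outer samples, $W$ inner samples for each, and its supremum over levels computed exactly. If $W\to\infty$ and $W=o(N/(\log N)^{C_0})$, then its worst-case FDR is at least $(q/2)\log(2/q)-o(1)$.*

At $q=0.05$, the limiting bound exceeds $0.092$. A guarantee under Assumptions 2.1 and 2.2 alone therefore requires a different algorithm.

### 4.3 Pervasive factors

Strong cross-sectional correlation can remove the penalty.

**Corollary 8 (Factor models).** *Let $\nu=\infty$ and $u_i=b_i^\top Z+s_i\varepsilon_i$. Here $Z$ is standard normal of fixed dimension, and the $\varepsilon_i$ are standard normals independent of each other and of $Z$. Assume $\|b_i\|^2+s_i^2=1$ and $0\le s_i\le\bar s$ for a fixed $\bar s\in(0,1)$. Fix $g$ and take $r=\lceil N/\log N\rceil$. Then*
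$$\sup_{c\le1}\{\Psi_r(c)-\Psi_0(c)\}\to0.$$
*Hence $O(\log^5N)$ samples give the oracle guarantee of Theorem 3, up to an additional $o(1)$.*

The method uses no knowledge of the loadings, and it remains valid if the factor model is wrong.

## 5 Conclusion

Null samples permit exact FDR control at nearly the oracle level under arbitrary dependence. For threshold methods, the worst-case number of samples required is $N$ up to logarithmic factors. Well below that size, Proposition 4 attains the critical level for nearly independent noise.

**Limitations:** As in [9], the null samples are assumed exact. The results are theoretical, and the constants are not optimized. Theorem 5 concerns threshold methods, asks for power on all variants, and uses non-Gaussian joint laws. We have no polynomial-time implementation of WCBoot in general (Appendix A).

## References

[1] A. Angelopoulos, S. Bates, A. Fisch, L. Lei, T. Schuster. Conformal risk control. ICLR, 2024.

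[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[3] Y. Benjamini, Y. Hochberg. Controlling the false discovery rate. *JRSS B*, 1995.

[4] Y. Benjamini, D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 2001.

[5] M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. arXiv:1302.6191.

[6] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[7] E. Dobriban. The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

[8] W. Fithian, L. Lei. Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*, 2022.

[9] J. Komiyama, M. Abe, K. Nakagawa, K. McAlinn. Controlling false discovery rates under cross-sectional correlations. arXiv:2102.07826.

[10] L. Lei. How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

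[11] C. Lyu, R. Wang. On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.

[12] D. Mary, E. Roquain. Semi-supervised multiple testing. arXiv:2106.13501.

[13] J. Romano, A. Shaikh, M. Wolf. Control of the false discovery rate under dependence using the bootstrap and subsampling. *TEST*, 2008.

[14] R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika*, 1986.

[15] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[16] J. Storey. A direct approach to false discovery rates. *JRSS B*, 2002.

[17] W. Su. The FDR-linking theorem. arXiv:1812.08965.

[18] Z. Wei. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

[19] J. Yang, T. B. Thompson, M. Sklar. Guarantees for comprehensive simulation assessment of statistical methods. arXiv:2212.10042.

[20] D. Yekutieli, Y. Benjamini. Resampling-based false discovery rate controlling multiple test procedures for correlated test statistics. *JSPI*, 1999.

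## A Computational complexity

The empirical loss in Algorithm 1 is constant on the cells of a finite product partition of $\mathbb R^N$. Its maximum can be found by enumeration, at a cost of $\exp(O(N\log(NB)))$ for fixed $\epsilon$. The calibration does not involve $\hat\alpha$. Proposition 4 takes $O(BN(\log N+|\mathcal C|))$ time.

## B Proofs

We use symmetrization, the maximal inequality for finitely many Rademacher sums, and the inequalities of Bernstein and McDiarmid [2]. The suprema over $\alpha$ below are universally measurable.

### B.1 Proof of Lemma 1

For a level $c>0$, define
$$K(c)=\max\{x\ge0:\bar n(cx/N)\ge x\},\qquad \tau(c)=cK(c)/N,\qquad \phi(c)=v(\tau(c))/K(c).$$
Then $K(c)=\max\{R,r_+\}$, where $R$ is the rejection count of $\mathrm{BH}(c)$. So $K$ is nondecreasing, with values in $[1,N]$. Maximality gives $\bar n(\tau(c))=K(c)$, and hence $\phi\le1$.

We claim that
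$$\ell_r(\alpha,u,c)=\max\{\phi(c\hat g),\lambda_r(u,c\hat g)\}.\tag{3}$$
If $R\ge r_+$, then $\phi$ is the FDP. If $R<r$, both $\phi$ and the FDP are at most $\lambda_r$, because $v\le n_u$. If $R=r=0$, both vanish. This proves (3).

Round $t$ up to a point of $\mathcal T$, using the point $1$ if $t>1$. By (2), for all $t\ge e^{-S\epsilon}/N$,
$$\bar n(t)\le e^\gamma\bar n'(e^\gamma t),\qquad v(t)\le v'(e^\gamma t)+\gamma\bar n'(e^\gamma t).$$
The same holds with $\alpha$ and $\alpha'$ exchanged.

Take levels with $e^{-S\epsilon}\le c^-\le e^{-2\gamma}c$ and $c^+\ge e^{2\gamma}c$. For $x=e^{-\gamma}K(c)$,
$$\bar n'(c^+x/N)\ge\bar n'(e^\gamma\tau(c))\ge x.$$
Thus $K'(c^+)\ge e^{-\gamma}K(c)$ and $\tau'(c^+)\ge e^\gamma\tau(c)$. By symmetry, $K(c)\ge e^{-\gamma}K'(c^-)$. It follows that $v(\tau(c))\le(\phi'(c^+)+\gamma)K'(c^+)$, and so
$$e^{-w}\phi(c)\le\phi'(c^+)+\gamma,\qquad w=\gamma+\log\frac{K'(c^+)}{K'(c^-)}\ge0.$$
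Since $\phi\le1$, the left side is at least $\phi(c)-w$.

At $t=1/2$, (2) gives $|\log(\hat g/\hat g')|\le L\gamma$. Since $\epsilon/G=(2+L)\gamma$, we may take $c=c_j\hat g$ and $c^\pm=c_{j\mp1}\hat g'$. Using (3) and the monotonicity of $\lambda_r$ in the level,
$$\ell_r(\alpha,u,c_j)\le\ell_r(\alpha',u,c_{j-1})+2\gamma+\log\frac{K'(c_{j-1}\hat g')}{K'(c_{j+1}\hat g')}.$$
Average over a window. The index shift costs at most $1/G$, the logarithms telescope to at most $2\log N$, and $2\gamma\le1/G$. The total cost is at most $(2+2\log N)/G\le\epsilon$. Exchanging $\alpha$ and $\alpha'$ completes the proof. ∎

### B.2 Proof of Lemma 2

Fix the null samples. The *type* of coordinate $i$ under $\alpha$ consists of $i$, its null status, and the bits $\mathbf 1\{p(\alpha_i+u_i^{(b)})\le t\}$ for $b\le B$ and $t\in\mathcal T$. As a function of $\alpha_i$, the type has at most $2BJ+1$ breakpoints. So there are at most $N(4BJ+3)\le e^\xi$ types.

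A *sketch* is a list of $d$ types. For each sample and each $t\in\mathcal T$, it estimates $n(t)$ and $v(t)$ by $N/d$ times the corresponding counts in the list. We show that every $\alpha$ has a sketch whose errors are all at most $\gamma\bar n(t)/4$.

If $d=N$, list every coordinate. Otherwise draw $d$ coordinates uniformly with replacement. Since $v\le n\le\bar n$ and $\bar n\ge r_+$, Bernstein's inequality bounds the failure probability of each estimate by
$$2\exp\{-\gamma^2r_+d/(48N)\}\le2e^{-\xi}.$$
There are at most $2BJ$ estimates and $4BJe^{-\xi}<1$, so a suitable sketch exists. Assign one to each $\alpha$.

Suppose that $\alpha$ and $\alpha'$ receive the same sketch. On each sample, both differences in (2) are at most $\gamma(\bar n+\bar n')/4$. So is $|\bar n-\bar n'|$, which implies $\bar n+\bar n'\le4\min\{\bar n,\bar n'\}$. Hence (2) holds on every sample.

By Lemma 1, the vectors $(\bar\ell_s(\alpha,u^{(b)}))_{b\le B}$, together with the zero vector, have a sup-norm $\epsilon$-cover in $[0,1]^B$ of size at most
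$$Se^{d\xi}+1\le e^{(d+1)\xi}.$$
Here we used $S+1\le J$. Centering the cover at $1/2$ shows that its Rademacher average is at most $\frac12\sqrt{2(d+1)\xi/B}$. The Rademacher average of the whole class is larger by at most $\epsilon$. Symmetrization doubles this bound, giving $\Delta$. The zero vector accounts for the positive part. ∎

### B.3 Proof of Theorem 3

*Part 1.* If $\Delta>q$, nothing is rejected. Otherwise let
$$Y=\sup_{s,\alpha}\Big[\mathbb E\,\bar\ell_s(\alpha,u)-\frac1B\sum_b\bar\ell_s(\alpha,u^{(b)})\Big]_+.$$
Condition on the null samples, which are independent of $u$. If $\hat s$ exists, the conditional FDR is at most $\hat\Psi_{\hat s}+Y\le q-\Delta+Y$. If it does not, the conditional FDR is zero and the bound $q-\Delta+Y$ still holds. Lemma 2 gives $\mathbb EY\le\Delta$.

*Part 2.* Let $s=\lceil\epsilon^{-1}\log(1/c)\rceil$. Then $s<S$ and $W_s\subset[e^{-2\epsilon}c,c]$. By Lemma 2,
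$$\mathbb E\hat\Psi_s\le\max_{c'\in W_s}\Psi_r(c')+\Delta.$$
Changing one sample changes $\hat\Psi_s$ by at most $1/B$. McDiarmid's inequality therefore gives $\hat\Psi_s\le q-\Delta$ with probability at least $1-\delta$. In that case $\hat s\le s$, so $\hat c\ge e^{-2\epsilon}c$. Step-up rejection sets increase with the level.

*Part 3.* For fixed $\epsilon$ and $L$, we have $\gamma^{-1}=O(\log N)$ and $\xi=O(\log(NB))$. Hence
$$(d+1)\xi=O\big(\min\{N\log(NB),\ (N/r_+)\log^2N\log^2(NB)\}\big).$$
Under the stated bound on $B$, this gives $(d+1)\xi/B=O((1+\log C)^2/C)$. For large $C$, this is at most $\epsilon^2/2$. ∎

### B.4 Proof of Proposition 4

Put $u^{(0)}=u$. Let $\tilde c$ be the largest $c\in\mathcal C\cup\{0\}$ with $\sum_{b=0}^B\lambda_N(u^{(b)},c)\le q(B+1)$. Then $\hat c\le\tilde c$, so the FDP is at most $\lambda_N(u,\tilde c)$. Since $\tilde c$ is symmetric in the $B+1$ samples, this bound has expectation at most $q$. ∎

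### B.5 Proof of Theorem 5

We construct a null law in which the core decides how many signals become significant. We then show that the null samples cannot reveal this link. Throughout, $N$ is large in terms of $c$; for smaller $N$, take $\eta_N=1$.

**Step 1: Tail estimates and parameters.** We have $|(\log f)'(x)|\le2|x|$. Integrating $f$ over $[x,x+1/x]$ then gives $f(x)/\bar F(x)\le e^3x$ for $x\ge1$. Also, for $x>0$,
$$\bar F(x)\le\frac1x\int_x^\infty yf(y)\,dy=\frac{\nu+x^2}{(\nu-1)x}f(x).$$
So $f(x)/\bar F(x)\ge x/20$ on $(0,3\sqrt\nu]$, and $\bar F(3\sqrt\nu)=O(10^{-\nu/2})=o(1/N)$. These conclusions also hold for $\nu=\infty$. Integrating the two hazard bounds shows that $\bar F^{-1}(t)\asymp\sqrt{\log(1/t)}$ for $1/N\le t\le1/\kappa$, with absolute constants.

Define $z$ by $\bar F(z)=\kappa^{-16}$, so that $z\asymp\sqrt{\log\kappa}$. Let $a=\beta z$, where the absolute constant $\beta\in(0,1/2)$ is small enough that
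$$\frac{\bar F(z-a)}{\bar F(z+a)}\le\kappa^{1/8},\qquad \kappa^{-1/8}\le\frac{f(x-a)}{f(x)}\le\kappa^{1/8}\quad(a-z\le x\le z).\tag{4}$$
This is possible because the logarithms of both ratios are $O(az)$.

Let $I=\lceil\log_2r\rceil\le2\kappa$. For $0\le h<I$, set
$$M=4\kappa^4,\quad m=2\kappa^8,\quad D=\kappa^7+\kappa^5,\quad A_h=\Big\lfloor\frac{N}{2^h\kappa^{30}}\Big\rfloor,\quad \pi_h=\frac1{A_hD},\quad z_h=\bar F^{-1}(\pi_h).$$
Since $2^h<r$, taking $C_0\ge48$ ensures that $A_h\ge Bm$ and
$$1/N\le\pi_h\le2^{h+1}\kappa^{30}/N\le\kappa^{31-C_0}.$$
In particular, $z_h>z$ and $z_h\gtrsim\sqrt{(C_0-31)\log\kappa}$. Fix $C_0$ so large that $az_h/20\ge31\log\kappa$. The lower hazard bound then gives
$$2\bar F(z_h+a)\le2\max\{\pi_h\kappa^{-31},\bar F(3\sqrt\nu)\}\le c\,2^h/N.\tag{5}$$

**Step 2: Matching moments.** We construct laws $\mu_0,\mu_1$ on $\{0,\dots,M\}$ that have equal moments up to order $\kappa$, have mean $m/D$, and satisfy $\mu_y(\{y\})\ge1-\kappa^{-2}$. The construction adapts the dual polynomial for OR of [15, 5].

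Let $x_l=4\kappa^2l^2$ for $0\le l\le\kappa$. Lagrange interpolation gives $P(1)=\sum_lw_lP(x_l)$ for every polynomial $P$ of degree at most $\kappa$. Here $w_0=\prod_{l\ge1}(1-1/x_l)\in(0,1)$, and for $l\ge1$,
$$|w_l|\le\frac1{x_l}\prod_{1\le i\le\kappa,\ i\ne l}\frac{i^2}{|i^2-l^2|}=\frac1{x_l}\cdot\frac{2(\kappa!)^2}{(\kappa-l)!(\kappa+l)!}\le\frac2{x_l}.$$
Define the measures
$$\omega_0=\theta\delta_0+\sum_{l\ge1}\frac2{x_l}\delta_{x_l},\qquad \omega_1=\omega_0+\delta_1-\sum_{l\ge0}w_l\delta_{x_l},$$
where $\theta$ makes the mass of $\omega_0$ equal to $1+\kappa^{-2}$. Since $\sum_{l\ge1}2/x_l<\kappa^{-2}$, we have $\theta\ge1$. Both measures are therefore nonnegative, and $\omega_y(\{y\})\ge1$. Their moments of orders $0,\dots,\kappa$ agree, and the first moment is $2\kappa$. Take $\mu_y=\omega_y/(1+\kappa^{-2})$.

**Step 3: A gadget that transmits one bit.** Gadget $h$ has $m$ blocks. Each block has $A_h$ rows, and each row has $D$ cells, one of which is *secret*. A *run* with input $y\in\{0,1\}$ generates one noise value per cell, as follows.

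1. Draw $X\sim\mu_y$ and choose $X$ blocks uniformly. Let $X_l$ indicate that block $l$ is chosen.
2. Independently in each block $l$, pick a uniform row. If $X_l=1$, activate its secret cell. Otherwise activate a uniform non-secret cell of that row.
3. Independently, declare the run *calm* with probability $(1-2\bar F(z))/(1-\pi_h)\ge1-2\kappa^{-16}$.
4. Draw the noises independently from $F$ conditioned on a set. The set is $[z_h,\infty)$ for active cells and $[-z,z]$ for inactive cells of a calm run. For inactive cells of any other run, it is the rest of the line.

Since $\mathbb P(X_l=1)=1/D$, every cell is active with probability $\pi_h$. Each of the three sets is thus used with probability equal to its $F$-measure. So every cell has marginal law $F$, for all secrets and both inputs.

**Step 4: The input is hidden.**

**Lemma 9.** *Choose the secrets of a gadget independently and uniformly. Given the secrets, perform independent runs $0,\dots,B$ with fixed inputs. Condition run $0$ to be calm, and add $a$ to its secret cells. Changing the input of one run $b\ge1$ changes the joint law of all resulting values by at most $N^{-2}$ in total variation.*

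*Proof.* Condition on which runs are calm, and on the indicators $X_l$ of all runs other than $b$. From now on, $X_l$ refers to run $b$. Given these indicators too, the blocks are independent. The values in block $l$, across all runs, have a law $Q_{l,X_l}$. Put
$$\bar Q_l=(1-1/m)Q_{l,0}+Q_{l,1}/m,\qquad \zeta_l=\frac{d(Q_{l,1}-Q_{l,0})}{d\bar Q_l}.$$

We first show that $\int\zeta_l^2\,d\bar Q_l\le6\kappa^{1/4}$. This integral equals $m^2\chi^2(Q_{l,0}\|\bar Q_l)$, so revealing more information can only increase it. For any pair of laws it is at most $2m$, because $|\zeta_l|\le m$.

Generate run $0$ by drawing a calm value for every cell and then overwriting the active cells. *Mark* a cell if its calm value, after adding $a$ when the cell is secret, lies outside $[a-z,z]$. By the symmetry of $F$, secret and non-secret cells are marked with the same probability. The marks are therefore independent of the secrets. By (4), a given row has a mark with probability at most $2D\bar F(z-a)\le1/m$.

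Reveal the marks and the rows picked in all runs. Their law does not depend on $X_l$, so it suffices to average the conditional divergences. Call the row picked in run $b$ *bad* if it has a mark or is picked in another run. This has probability at most $1/m+B/A_h\le2/m$, and so contributes at most $4$.

Suppose that the row is not bad. Reveal also its active column $j$ in run $b$, and let $w_1,\dots,w_D$ be its values in run $0$. Given $(j,w)$, the law of the other observations does not depend on $X_l$. Let $f_0$ be the density of $F$ conditioned on $[a-z,z]$, and let $\rho(x)=f(x-a)/f(x)$. Relative to $D^{-1}\prod_if_0(w_i)$, the density of $(j,w)$ is
$$\rho(w_j)\quad\text{if }X_l=1,\qquad\qquad \frac1{D-1}\sum_{i\ne j}\rho(w_i)\quad\text{if }X_l=0.$$
By (4), the ratio of these densities lies in $[\kappa^{-1/4},\kappa^{1/4}]$. The conditional divergence is then at most $2\kappa^{1/4}$. Altogether, $\int\zeta_l^2\,d\bar Q_l\le4+2\kappa^{1/4}\le6\kappa^{1/4}$.

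With input $y$, the density of all values relative to $\bigotimes_l\bar Q_l$ is
$$\mathbb E_y\prod_l\{1+(X_l-1/m)\zeta_l\}=\sum_{H\subseteq[m]}e_y(H)\prod_{l\in H}\zeta_l,\qquad e_y(H)=\mathbb E_y\prod_{l\in H}(X_l-1/m).$$
For $|H|=t$,
$$\mathbb E_y\prod_{l\in H}X_l=\frac{\mathbb E_y[X(X-1)\cdots(X-t+1)]}{m(m-1)\cdots(m-t+1)}\le(M/m)^t.$$
Hence $|e_y(H)|\le((M+1)/m)^t$. By Step 2, $e_0(H)=e_1(H)$ when $t\le\kappa$.

Under $\bigotimes_l\bar Q_l$, the $\zeta_l$ are independent and centered, so their products are orthogonal. Since $(M+1)^2/m\le12.5$, the squared $L^2$ distance between the two densities is at most
$$4\sum_{t>\kappa}\frac{m^t}{t!}\Big(\frac{M+1}m\Big)^{2t}(6\kappa^{1/4})^t\le4\sum_{t>\kappa}(75e\kappa^{-3/4})^t\le N^{-4}.$$
The Cauchy–Schwarz inequality proves the lemma. ∎

**Step 5: Two null laws.** Place gadgets $0,\dots,I-1$ outside the core, representing each cell of gadget $h$ by $2^h$ identical coordinates. They occupy at most $ImDN\kappa^{-30}\le N'/2$ coordinates. The remaining non-core coordinates are *fillers*, drawn independently from $F$.

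Let $\sigma$ denote all the secrets. Let $\alpha^\sigma$ equal $a$ on secret coordinates and zero elsewhere. It has at most $ImN\kappa^{-30}\le4N\kappa^{-21}$ non-nulls.

Draw the core as under $\mathcal U$. Define $\lambda_r^\circ$ like $\lambda_r(u,c)$, but counting only core coordinates. Let $k^*$ be its smallest maximizing index, and let $v^*$ be the number of core $p$-values at most $ck^*/N$. Set $y=(k^*-v^*)_+$ if $v^*\ge1$, and $y=0$ otherwise. Since $y<r$, it has a binary expansion $y=\sum_{h<I}y_h2^h$.

Given $\sigma$ and the inputs, run the gadgets independently. We use two choices of inputs.

- Under $\mathcal U^1_\sigma$, gadget $h$ has input $y_h$.
- Under $\mathcal U^0_\sigma$, the inputs are independent fair coins.

By Step 3, both are null laws, and $\mathcal U^0_\sigma$ is a variant of $\mathcal U$. Given the core, the coins equal the digits of $y$ with probability $2^{-I}$. Hence $\mathcal U^1_\sigma\le2^I\mathcal U^0_\sigma\le2r\,\mathcal U^0_\sigma$ as measures.

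Choose $\sigma$ uniformly, and let $\hat\alpha=\alpha^\sigma+u$ with $u\sim\mathcal U^1_\sigma$. First draw the null samples from $\mathcal U^0_\sigma$. By the hypothesis and the domination just shown, the method fails to contain $\mathrm{BH}(c)$ with probability at most $2r\delta$.

Now draw the null samples from $\mathcal U^1_\sigma$ instead. All gadgets are calm in $u$ with probability $1-o(1)$. Condition on this event and on all cores, fillers and coins, which are independent of $\sigma$. The gadgets are then independent, and the two experiments differ in at most $BI$ inputs. By Lemma 9, the laws of $(\hat\alpha,u^{(1)},\dots,u^{(B)})$ differ in total variation by at most $BI/N^2+o(1)=o(1)$.

So, when all $B+1$ noise vectors come from $\mathcal U^1_\sigma$, the method contains $\mathrm{BH}(c)$ with probability at least $1-2r\delta-o(1)$.

**Step 6: The false discovery proportion.** With probability $1-o(1)$, the vector $u$ has the following three properties.

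- Every gadget is calm.
- Every gadget $h$ has $X=y_h$. This fails with probability at most $I\kappa^{-2}$.
- At least $N\kappa^{-20}$ fillers have $p$-value at most $\kappa^{-17}$. Their number is binomial with mean at least $N'\kappa^{-17}/2$.

In this case exactly $y$ non-null coordinates are active. By (5), their $p$-values are at most $cy/N\le ck^*/N$. By (4), every other non-null $p$-value is at least $\bar F(z+a)>\kappa^{-17}$.

Suppose also that $v^*\ge1$ and that the method contains $\mathrm{BH}(c)$. Since $v^*+y\ge k^*$, it rejects the $v^*$ core nulls. There are two cases.

- If $\hat t<\kappa^{-17}$, it rejects at most $y$ non-nulls. Its FDP is at least $v^*/(v^*+y)=\lambda_r^\circ$.
- If $\hat t\ge\kappa^{-17}$, it rejects at least $N\kappa^{-20}$ fillers. Its FDP is at least $1-4/\kappa$.

If $v^*=0$, then $\lambda_r^\circ=0$. The FDR averaged over $\sigma$ is therefore at least $\mathbb E\lambda_r^\circ-2r\delta-o(1)$, and some $\sigma$ attains this bound.

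Finally, a uniform $p$-value $P$ satisfies $\mathbb E\max_{k\le N}\mathbf 1\{P\le ck/N\}/k=(c/N)\sum_{k\le N}1/k$. Summing over the non-core coordinates gives, for any null law,
$$0\le\Lambda_r(c)-\mathbb E\lambda_r^\circ\le\frac{N'}N\log(eN)=O(1/\kappa).\tag{6}$$
This completes the proof. ∎

### B.6 Proofs of the corollaries

*Proof of Corollary 6.* Take $g\equiv1$. Under a law in $\mathcal V$, each core $p$-value is independent of all the others. Let $R_i$ be the rejection count when $p$-value $i$ is replaced by zero. A core null contributes
$$\mathbb E\big[\mathbf 1\{p(\hat\alpha_i)\le cR_i/N\}/R_i\big]\le c/N$$
to the FDR. The other nulls contribute $O(1/\kappa)$ in total, as in (6). Hence
$$\Psi_0(c)\le c+O(1/\kappa)\quad\text{uniformly over }\mathcal V\text{ and }c\le1.\tag{7}$$

For part 2, choose $\epsilon$ with $e^{2\epsilon}c+8\epsilon<q$. Apply Theorem 3 with $r=0$, level $e^{2\epsilon}c$ and $\delta=e^{-2B\epsilon^2}$.

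For part 1, consider first the independent law. For fixed $r$, the counts $(n_u(ck/N))_{k\le r}$ converge in law to $(\Pi(ck))_{k\le r}$. So
$$\lim_{r\to\infty}\lim_{N\to\infty}\Lambda_r(c)=\psi(c).\tag{8}$$
If $\psi(c)>q$, Theorem 5 with a large fixed $r$ shows that $c$ is not attainable.

Conversely, $n_u(t)/t$ is a reverse martingale. Doob's $L^2$ inequality [6] gives
$$\mathbb E\max_{r\le k\le N}|n_u(ck/N)/k-c|\le2\sqrt{c/r}.$$
Thus $\Lambda_N(c)\le\mathbb E\max\{\lambda_r,c\}+2\sqrt{c/r}$. Since $\sup_k\Pi(ck)/k\ge c$ almost surely, $\limsup_N\Lambda_N(c)\le\psi(c)$. By (6), which also holds for $r=N$, this is uniform over $\mathcal V$. If $\psi(c)<q$, Hoeffding's inequality shows that Proposition 4, with $c\in\mathcal C$, selects $\hat c\ge c$ with probability tending to one.

It remains to justify the stated bounds on $\psi$. The upper bound is in [17, Section 2.2]. For the lower bound, the first arrival time $\Gamma$ of $\Pi$ gives
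$$\psi(c)\ge\mathbb E\frac1{\lceil\Gamma/c\rceil}=(e^c-1)\log\frac1{1-e^{-c}}\ge c\log(1/c).\qquad∎$$

*Proof of Corollary 7.* For each of its $V$ resampled parameters, DDBoot takes the supremum of the levels whose estimated FDR is at most $q/2$. It then runs BH at the smallest of these $V$ values.

Fix $c<q/2$ and a law in $\mathcal V$. Given a resampled parameter, the estimate at level $c$ averages $W$ independent variables in $[0,1]$. By (7), their mean is at most $c+o(1)$. So all $V$ estimates are at most $q/2$ with probability tending to one, uniformly, and then DDBoot contains $\mathrm{BH}(c)$.

Apply Theorem 5 with $B=V(W+1)$ and fixed $r$, and then use (8). The lower limit of the worst-case FDR is at least $\psi(c)\ge c\log(1/c)$. Let $c\uparrow q/2$. ∎

*Proof of Corollary 8.* Let $\bar c=\max g$ and $t_N=\bar cr/N\to0$. By (1), it suffices to show that $\Lambda_r(\bar c)\to0$. Given $Z$, the $p(u_i)$ are independent, and
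$$\mathbb P(p(u_i)\le t\mid Z)\le2\bar F\big((\bar F^{-1}(t)-\|Z\|)/\bar s\big)=o(t)\qquad(t\to0).$$
So this probability is at most $\theta_N(Z)\,t$ for all $i$ and all $t\le t_N$, where $0<\theta_N(Z)\to0$.

Set $P_i=\min\{1,\theta_Np(u_i)\}$ if $p(u_i)\le t_N$, and $P_i=1$ otherwise. Given $Z$, these variables are independent and stochastically at least uniform. If $\lambda_r(u,\bar c)\ge x>0$, then $P_{(j)}\le(\bar c\theta_N/x)\,j/N$ for some $j$. By Simes's inequality [14], this has conditional probability at most $\bar c\theta_N/x$. Bounded convergence gives $\Lambda_r(\bar c)\to0$. The sample size follows from part 3 of Theorem 3. ∎
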